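# Absorbing Relationship Data into Attribute Data: Tight Distortion Bounds for the Reaching Distance

Claude

*Autonomous unpublished manuscript*

The reaching distance between two nodes of an attributed graph is the smallest attribute diameter of a path joining them. It was introduced for the Connected k-Center problem, where it merges attribute data and relationship data into one metric. In this article, we ask how accurately this metric can be represented by new attribute vectors in $\ell_1$ or $\ell_2$, so that the graph can be discarded. For $n$ nodes with attributes in $\ell_p$, where $p\in[1,2]$ is fixed and the dimension is unrestricted, we prove that the worst-case distortion is $\Theta((\log n)^{1/p})$ for both targets. In particular, binary attributes under the Hamming distance can be as hard to represent as an arbitrary metric. When only one radius matters and the target is $\ell_2$, we characterize the worst-case loss, up to constant factors, for every finite-dimensional norm. It equals $\Theta(d^{\max\{1/p,1/2\}})$ for $\ell_p^d$, $1\le p\le\infty$. Finally, for any fixed norm in a fixed dimension $d\ge2$, we show that the worst-case distortion into $\ell_1$ is $\Theta(\sqrt{\log n})$.

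Additional Key Words and Phrases: Attribute data, relationship data, reaching distance, metric embeddings, Lipschitz light maps, partitions of unity

## 1. INTRODUCTION

Many datasets describe each entity twice, by a vector of attributes and by its links to other entities. Ge et al. [2008] call such a dataset an *informative graph*. Their Connected k-Center (*CkC*) problem asks for clusters that are small in the attribute space and connected in the graph. To approximate the variant *CkC′*, in which clusters may overlap, they define the *reaching distance* and run an ordinary k-Center algorithm on it.

The reaching distance thus turns a joint problem into a purely metric one. It does not turn it back into a problem about attribute vectors, which is what most data analysis tools expect. This suggests the following question: *Can the relationship data be absorbed into the attributes?* That is, can we assign new vectors to the nodes whose distances approximate the reaching distances?

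Any $n$-point metric can be represented by vectors with distortion $O(\log n)$ [Bourgain 1985]. One might hope for much better here, since the data already consist of vectors and the graph only decides which paths are available. We show that the answer depends sharply on the norm of the original attributes. For the Manhattan norm, the vectors we start from are of no help in the worst case.

### 1.1 Motivating Applications

*Joint cluster analysis* is the first motivation. Suppose a set of entities has diameter $\Delta$ in the reaching distance. Then the smallest attribute diameter of a connected cluster containing it lies between $\Delta$ and $2\Delta$. A good representation of the reaching distance therefore records, for all sets at once, what it costs to place them in a common cluster.

*Similarity search* is the second. To find the customers who could share a market segment of radius $r$ with a given customer, one would like to query an index for vectors. Only one radius matters in this task, which leads to a weaker notion of representation.

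### 1.2 Contributions and Outline

We obtain the following results.

(1) For attributes in $\ell_p$, we prove a lower bound of $\Omega((\log n)^{1/p})$ on the distortion into $\ell_1$, and hence into $\ell_2$. The instance has $O(\log n)$ binary attributes, and each attribute vector occurs on just two nodes.

(2) For fixed $p\in(1,2]$, we prove a matching upper bound for both targets, independent of the dimension. For $p=1$ the lower bound matches Bourgain's theorem.

(3) For a single radius and target $\ell_2$, we show that the worst-case loss is, up to constant factors, the best Lipschitz constant of a partition of unity on the attribute space. It is $\Omega(\sqrt d)$ for every $d$-dimensional norm and $\Theta(d^{\max\{1/p,1/2\}})$ for $\ell_p^d$.

(4) We prove that two attributes already force distortion $\Omega(\sqrt{\log n})$ into $\ell_1$, which is tight in every fixed dimension $d\ge2$.

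Section 2 discusses earlier work. Section 3 defines the problem and proves the main lower bound, and Section 4 proves the upper bound. Section 5 treats a single radius, and Section 6 a fixed number of attributes. Section 7 concludes.

## 2. RELATED WORK

### 2.1 Connected Clustering

Later work on *CkC* has concentrated on approximability. Drexler et al. [2022] showed that the conversion from overlapping to disjoint clusters in Ge et al. [2008] does not have its claimed guarantee, and gave an $O(\log^2k)$-approximation. Eube and Röglin [2025] proved $\Omega(\log^*k)$-hardness. We use only the definition of the reaching distance, which is unaffected. We know of no earlier study of its distortion.

### 2.2 Metric Embeddings

Bourgain's bound is tight for expanders [Linial et al. 1995]. Chang et al. [2024] improve it to $O(\sqrt{\log n})$ for all metrics that embed quasisymmetrically into Hilbert space, including subsets of $\ell_p$ for $1\le p\le2$. Our lower bound shows that this guarantee fails for reaching distances when $p<2$. In fixed dimension, the method of Rao [1999] gives $O(\sqrt{\log n})$ with a constant that grows with the dimension.

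Our upper bound borrows two ideas. One is the use of stable random variables and Lipschitz extension by Marcus and Pisier [1984]. The other is the gluing of scales according to local volume growth [Krauthgamer et al. 2005; Lee 2005; Arora et al. 2008]. The exponents that we obtain also occur for randomized partitions of $\ell_p$; see Naor [2024] and the references there. Our main lower bound combines the deletion method [Erdős 1959], random 2-lifts [Bilu and Linial 2006], and hyperplane rounding [Goemans and Williamson 1995].

### 2.3 Lipschitz Light Maps and Coarse Geometry

With respect to the reaching distance, the attribute map is *Lipschitz light* in the sense of Cheeger and Kleiner [2013]. Their theorem gives constant distortion into $\ell_1$ for a single attribute. Lee and Sidiropoulos [2011] built doubling spaces by recursively duplicating squares and proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ into $\ell_1$. The instance in Section 6 is a discrete variant of theirs, and our contribution there is an analysis without the $\log\log n$ loss. For general doubling spaces, the sharp bound was already proved by Naor and Young [2018] using the Heisenberg group.

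The partitions of unity in Section 5 are a quantitative form of property A [Yu 2000], which hypercubes lack [Nowak 2007]. Using them to glue embeddings is standard [Dadarlat and Guentner 2007], and the new direction of Theorem 5.2 is the converse. The closest qualitative precedent for that converse, and for Theorem 3.3, is due to Arzhantseva and Tessera [2019]. They show that coarse embeddability into Hilbert space can be destroyed by a group extension.

## 3. PROBLEM DEFINITION AND LOWER BOUND ANALYSIS

In this section, we define the problem and construct hard instances. The key observation is that a sparse subgraph of the hypercube can have many cycles, all of them wide in the attribute space.

### 3.1 Preliminaries and Problem Definition

An informative graph is a connected graph $G=(V,E)$ with $n\ge2$ nodes and a map $w$ from $V$ to a normed space $X=(\mathbb R^d,\|\cdot\|)$. Logarithms are binary unless written $\ln$.

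*Definition 3.1 (Reaching Distance [Ge et al. 2008]).* $D(u,v)$ is the minimum, over all paths $P$ from $u$ to $v$, of $\max_{s,t\in P}\|w(s)-w(t)\|$.

The function $D$ is a pseudometric with two further properties.

(D1) $\|w(u)-w(v)\|\le D(u,v)$, with equality if $u$ and $v$ are adjacent.

(D2) If $D(u_{i-1},u_i)\le a$ for $1\le i\le t$ and $\{w(u_0),\dots,w(u_t)\}$ has diameter at most $b$, then $D(u_0,u_t)\le 2a+b$.

For (D2), concatenate optimal paths. Every attribute vector on the resulting walk is within $a$ of some $w(u_i)$.

*Definition 3.2 (Vectorization).* For $q\in\{1,2\}$, a map $f:V\to\ell_q$ is a *vectorization with distortion $c$* if
$$D(u,v)\le\|f(u)-f(v)\|_q\le c\,D(u,v)\qquad\text{for all }u,v.$$
The least such $c$ is $c_q(G)$. A map $f:V\to\ell_2$ is an *$r$-vectorization with loss $\alpha$* if $\|f(u)-f(v)\|_2\le\alpha D(u,v)$ for all $u,v$, and $\|f(u)-f(v)\|_2\ge r$ whenever $D(u,v)\ge r$.

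We use three classical facts about finite sets [Schoenberg 1938; Deza and Laurent 1997].

- Euclidean metrics embed isometrically into $\ell_1$. Hence $c_1(G)\le c_2(G)$.
- For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ is Euclidean.
- Every $\ell_1$ metric is a nonnegative combination of cut metrics.

### 3.2 Lower Bound Analysis

We first explain the idea. Each point of the hypercube will carry two nodes, called *twins*. To get from a node to its twin, one must go around a cycle in the hypercube, and all available cycles are wide. A good vectorization must therefore keep twins far apart. This would let us choose one twin at each point in a way that is consistent along most edges, and random wiring rules that out.

THEOREM 3.3. *Let $\delta=1/56^2$. For every $d\ge14$ there is an informative graph $G$ with $n=2^{d+1}$ nodes and attributes in $\{0,1\}^d$ with the following property. For every $p\in[1,\infty)$, under the $\ell_p$ norm and with $r=(\delta d)^{1/p}$, we have $c_1(G)\ge r/16$, and every $r$-vectorization has loss at least $r/4$.*

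PROOF. Call a cycle of the hypercube *narrow* if its Hamming diameter is at most $\delta d$. We construct $G$ in three steps.

(1) *Choose a base graph.* A narrow cycle of length $\ell$ through $x$ is a closed walk that stays within distance $\delta d$ of $x$. Half of its steps move toward $x$, with at most $\delta d$ choices each. The other half have at most $d$ choices each, and there are at most $2^\ell$ patterns of the two kinds. So at most $(2\sqrt\delta\,d)^\ell=(d/28)^\ell$ such cycles pass through $x$.

Keep each hypercube edge independently with probability $14/d$. The expected number of edges is $7\cdot2^d$, and the expected number of narrow cycles is at most $2^d\sum_{\ell\ge4}2^{-\ell}=2^d/8$. Hence, for some outcome, deleting one edge from each narrow cycle leaves at least $6\cdot2^d$ edges. Add hypercube edges between different components until the graph is connected, which creates no cycle. The resulting graph $H$ has $m\ge6\cdot2^d$ edges and no narrow cycle.

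(2) *Choose signs.* Give each edge $xy$ of $H$ an independent uniform sign $s_{xy}\in\{\pm1\}$. A labeling $z:\{0,1\}^d\to\{\pm1\}$ *violates* $xy$ if $z_x\ne s_{xy}z_y$. By Hoeffding's inequality, a fixed labeling violates at most $m/4$ edges with probability at most $e^{-m/8}$. Since $2^{2^d}e^{-m/8}\le(2e^{-3/4})^{2^d}<1$, we can fix signs for which every labeling violates more than $m/4$ edges.

(3) *Form the twins.* The nodes of $G$ are the pairs $(x,\varepsilon)$ with $\varepsilon\in\{\pm1\}$, and $w(x,\varepsilon)=x$. For each edge $xy$ of $H$ and each $\varepsilon$, join $(x,\varepsilon)$ to $(y,s_{xy}\varepsilon)$. The graph $G$ is connected. Otherwise a component would contain exactly one node over each $x$ and would define a labeling without violations.

Adjacent nodes have reaching distance $1$. A path between twins projects to a closed walk in $H$ whose signs multiply to $-1$. In a forest, a closed walk uses every edge an even number of times, so the edges of this walk contain a cycle. That cycle is not narrow. Therefore
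$$D((x,1),(x,-1))\ge r\qquad\text{for all }x. \tag{1}$$

Next, let $f:V\to\ell_2$ map adjacent nodes to points at distance at most $1$. Put $a_x=f(x,1)-f(x,-1)$ and $R=\min_x\|a_x\|_2$. We claim that $R\le4$, and we may assume $R>0$.

For each edge $xy$ of $H$ we have $\|a_x-s_{xy}a_y\|_2\le2$. Projection onto the ball of radius $R$ is $1$-Lipschitz, so the unit vectors in the directions $a_x$ and $s_{xy}a_y$ are at distance at most $2/R$. Their angle is thus at most $\pi/R$. For a standard Gaussian vector $\gamma$, the labeling $z_x=\operatorname{sign}\langle\gamma,a_x\rangle$ violates each edge with probability at most $1/R$. Step (2) gives $1/R\ge1/4$, as claimed.

If $f$ is an $r$-vectorization with loss $\alpha$, the claim applied to $f/\alpha$, together with (1), gives $r\le4\alpha$. If $f$ is a vectorization in $\ell_1$ with distortion $c$, apply the claim to a Euclidean realization of $(\|f(u)-f(v)\|_1/c)^{1/2}$. This gives $r\le16c$. □

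## 4. VECTORIZATION ALGORITHM

In this section, the attributes lie in $\ell_p^d$ for a fixed $p\in(1,2]$ and arbitrary $d$. We first replace them by Euclidean vectors. We then construct a map for one scale, whose quality depends on the local growth of balls. Finally, we combine all scales.

### 4.1 Smoothing the Attributes

Let $h:V\to\mathbb R^n$ satisfy $\|h(u)-h(v)\|_2=\|w(u)-w(v)\|_p^{p/2}$. For $p<2$ this map can stretch short distances badly. The following lemma repairs this by the method of Marcus and Pisier [1984].

LEMMA 4.1. *There are a number $\Lambda\ge1$ with $\Lambda=O_p((\log n)^{1/p-1/2})$, depending only on $n$ and $p$, and a map $\tilde h:V\to\mathbb R^n$ such that, for all $u,v$,*
$$\|\tilde h(u)-h(u)\|_2\le2,\qquad\|\tilde h(u)-\tilde h(v)\|_2\le\Lambda\|w(u)-w(v)\|_p .$$

PROOF. For $p=2$ take $\tilde h=h$. Otherwise, let $W,W_1,\dots,W_d$ be independent positive stable variables with $\mathbb Ee^{-tW}=e^{-t^{p/2}}$ for $t\ge0$. Comparing Laplace transforms shows that $\sum_iW_ix_i^2$ has the law of $\|x\|_p^2W$. Since $\sqrt W$ is a constant multiple of $\int_0^\infty(1-e^{-tW})t^{-3/2}dt$ and $p>1$, the mean $\kappa=\mathbb E\sqrt W$ is finite.

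Put $a=4\ln n$ and $L=\sqrt2\,a^{1/p-1/2}$. Markov's inequality with $t=a^{2/p}$ gives
$$\Pr[W\le L^{-2}]\le\exp(tL^{-2}-t^{p/2})=e^{-a/2}=n^{-2}.$$
Let $T$ be the diagonal matrix whose $i$th entry is $\sqrt{W_i}$ rounded up to a power of two. It takes countably many values, and $\mathbb E\|Tx\|_2\le2\kappa\|x\|_p$. With probability at least $1/2$, the matrix $T$ is *good*, meaning that
$$\rho_T(u,v):=L\|T(w(u)-w(v))\|_2\ge\|w(u)-w(v)\|_p\qquad\text{for all }u,v.$$

Fix a good $T$ and a maximal set $N\subseteq V$ with pairwise $\rho_T$-distances greater than $1$. We have $\|h(u)-h(v)\|_2\le\rho_T(u,v)^{p/2}$, so $h$ is $1$-Lipschitz on $(N,\rho_T)$. By the theorem of Kirszbraun [1934], a Lipschitz map from a subset of one Euclidean space into another extends with the same constant. Thus $h|_N$ extends to a $1$-Lipschitz map $h_T$ on $(V,\rho_T)$.

Every $u$ has some $z\in N$ with $\rho_T(u,z)\le1$, so
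$$\|h_T(u)-h(u)\|_2\le\|h_T(u)-h_T(z)\|_2+\|h(z)-h(u)\|_2\le2.$$
The map $\tilde h=\mathbb E[h_T\mid T\text{ good}]$ satisfies both claims with $\Lambda=\max\{1,4\kappa L\}$. □

### 4.2 Handling One Scale

We observe a node through Gaussian noise and let the points of a net compete to explain the observation. The winners fall into groups of small reaching diameter, and these groups serve as coordinates.

LEMMA 4.2. *Let $R>0$, $g\ge1$ and $\emptyset\ne U\subseteq V$. Suppose that in every subset of $U$ with pairwise reaching distances greater than $R$, each point is within reaching distance $140R$ of at most $2^g$ points of the subset. Then there is a map $\varphi$ from $V$ to a Hilbert space such that*

(a) *$\varphi(v)=0$ if $D(v,U)\ge R/4$;*

(b) *$\|\varphi(u)-\varphi(v)\|\le15\Lambda\sqrt g\,D(u,v)$ for all $u,v$;*

(c) *$\|\varphi(u)-\varphi(v)\|\ge R/\sqrt2$ if $u\in U$ and $D(u,v)\ge140R$.*

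PROOF. Rescale the attributes so that $R=1$, and take $h$ and $\tilde h$ for the rescaled attributes. Let $Y\subseteq U$ be maximal with pairwise reaching distances greater than $1$.

Call $y,y'\in Y$ *rivals* if $D(y,y')\le140$ and $\|h(y)-h(y')\|_2\ge8$. Given $\xi\in\mathbb R^n$, call $y$ a *winner* if $\xi$ is strictly closer to $h(y)$ than to $h(y')$ for every rival $y'$ of $y$. Two rivals cannot both win. Link two winners if their reaching distance is at most $4$, and call the connected components *groups*.

*Every group has reaching diameter at most $136$.* Let $y_0,\dots,y_t$ be a chain of linked winners. We show by induction that $\|w(y_i)-w(y_0)\|_p<64$. If this holds for all indices below $i$, then (D2) gives $D(y_0,y_{i-1})\le136$, and so $D(y_0,y_i)\le140$. The winners $y_0$ and $y_i$ are not rivals, so $\|w(y_i)-w(y_0)\|_p<8^{2/p}\le64$. One more application of (D2) gives $D(y_0,y_t)\le136$.

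*The map.* Define a vector $\chi_\xi(v)$, with coordinates indexed by the subsets $K$ of $Y$, by
$$\chi_\xi(v)_K=(2-D(v,K))_+\,(1-4D(v,U))_+$$
if $K$ is a group, and by $0$ otherwise. Distinct groups are more than $4$ apart, so at most one coordinate is nonzero. Each coordinate is at most $2$ and is $9$-Lipschitz in $v$. Hence $\|\chi_\xi(v)\|_2\le2$ and $\|\chi_\xi(u)-\chi_\xi(v)\|_2\le13D(u,v)$.

Let $\gamma_v$ be the Gaussian density with mean $\tilde h(v)$ and covariance $I/(2g)$. Let $\varphi(v)$ be the square-integrable function
$$\xi\mapsto\sqrt{\gamma_v(\xi)}\,\chi_\xi(v).$$
Property (a) is immediate.

*Proof of (b).* Put $\Delta=\|\tilde h(u)-\tilde h(v)\|_2\le\Lambda D(u,v)$. Then
$$\|\sqrt{\gamma_u}-\sqrt{\gamma_v}\|_{L_2}^2=2-2e^{-g\Delta^2/4}\le g\Delta^2/2.$$
Therefore $\|\varphi(u)-\varphi(v)\|\le13D(u,v)+2\sqrt{g/2}\,\Delta\le15\Lambda\sqrt g\,D(u,v)$.

*Proof of (c).* Choose $y\in Y$ with $D(u,y)\le1$. Then $\|\tilde h(u)-h(y)\|_2\le3$. For every rival $y'$, the point $\tilde h(u)$ is thus on the side of $h(y)$ of the hyperplane bisecting $h(y)$ and $h(y')$, at distance at least $1$ from it.

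A sample $\xi$ from $\gamma_u$ crosses this hyperplane with probability at most $e^{-g}/2$. There are at most $2^g$ rivals, so $y$ wins with probability at least $1/2$. When it does, its group $K$ has $\chi_\xi(u)_K\ge1$. It also has $\chi_\xi(v)_K=0$, since $D(v,K)\ge140-1-136>2$. Integrating over these $\xi$ gives $\|\varphi(u)-\varphi(v)\|^2\ge1/2$. □

### 4.3 Back to All Scales

THEOREM 4.3. *For fixed $p\in(1,2]$, every informative graph with $n$ nodes and attributes in $\ell_p^d$ satisfies $c_2(G)=O_p((\log n)^{1/p})$, independently of $d$.*

PROOF. Let $b(v,s)$ be the logarithm of the number of nodes within reaching distance $s$ of $v$. For $R\in2^{\mathbb Z}$, $g\in\{1,2,4,\dots\}$ and an integer $t\ge0$, define
$$U_{R,g,t}=\{u:\ g\le b(u,300R)-b(u,R/2)<2g,\ \ tg\le b(u,R/2)<(t+1)g\}.$$
Only finitely many of these sets are nonempty.

Consider points of $U_{R,g,t}$ with pairwise distances greater than $R$, all within $140R$ of one of them. Their balls of radius $R/2$ are disjoint and have at least $2^{tg}$ nodes each. They all lie in a ball with fewer than $2^{(t+3)g}$ nodes. So Lemma 4.2 applies with parameter $3g$. Let $\Phi$ be the orthogonal sum of the resulting maps $\varphi_{R,g,t}$.

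*Lower bound.* Suppose $140R\le D(u,v)<280R$. The balls of radius $R/2$ around $u$ and $v$ are disjoint, and both lie within $300R$ of either node. If $u$ has the smaller one, then $b(u,300R)-b(u,R/2)\ge1$. So $u$ belongs to some $U_{R,g,t}$, and (c) gives
$$\|\Phi(u)-\Phi(v)\|\ge R/\sqrt2\ge D(u,v)/400.$$

*Upper bound.* If $\varphi_{R,g,t}(v)\ne0$, then by (a) some $u\in U_{R,g,t}$ has $D(u,v)<R/4$. Comparing balls around $u$ and $v$ gives
$$g\le b(v,512R)-b(v,R/4),\qquad tg\le b(v,R)<(t+3)g.$$
For given $v$, $R$ and $g$, at most three values of $t$ are possible. The possible values of $g$ form a geometric sequence. Hence the sum of $g$ over all maps that are nonzero at $v$ is at most
$$6\sum_R\bigl(b(v,512R)-b(v,R/4)\bigr)\le66\log n.$$
Only maps that are nonzero at $u$ or $v$ contribute to $\Phi(u)-\Phi(v)$. By (b),
$$\|\Phi(u)-\Phi(v)\|^2\le225\Lambda^2\cdot3\cdot132\log n\cdot D(u,v)^2.$$
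The distortion is therefore $O(\Lambda\sqrt{\log n})=O_p((\log n)^{1/p})$. □

Combining Theorems 3.3 and 4.3, and using Bourgain's $O(\log n)$ bound for $p=1$, we obtain our main result.

THEOREM 4.4. *Fix $p\in[1,2]$ and $q\in\{1,2\}$. The supremum of $c_q(G)$ over informative graphs with at most $n$ nodes and $\ell_p$ attributes of any dimension is $\Theta((\log n)^{1/p})$.*

*Remark.* A vectorization of this quality can be computed in polynomial time. For each $u$ and $v$, breadth first search finds the least $r$ such that $v$ is reachable from $u$ through nodes with attributes within $r$ of $w(u)$. This value lies between $D(u,v)/2$ and $D(u,v)$. The semidefinite program of Linial et al. [1995], applied to these estimates, gives distortion $O(c_2(G))$.

## 5. CHARACTERIZATION FOR A SINGLE RADIUS

We now fix the radius and place no bound on the number of nodes. In this setting, the damage that relationship data can do is determined by an intrinsic property of the attribute space.

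*Definition 5.1.* Let $M\subseteq X$ be finite. Let $\alpha(M,r)$ be the supremum, over informative graphs with attributes in $M$, of the least loss of an $r$-vectorization.

A *partition of unity at scale $s$* is a finite family $\psi=(\psi_i)$ of nonnegative functions on $M$, with $\sum_i\psi_i^2=1$, whose supports have diameter at most $s$. Let $\lambda(M,s)$ be the infimum of the numbers $\lambda$ for which some such family satisfies
$$\|\psi(x)-\psi(y)\|_2\le\lambda\|x-y\|/s\qquad\text{for all }x,y\in M.$$

For the lower bound below, we put a bit at every point of $M$ and let each node remember only the bits near it. The Fourier expansion of any vectorization then contains a partition of unity.

THEOREM 5.2. *For every finite nonempty $M\subseteq X$ and every $r>0$,*
$$\tfrac14\lambda(M,2r)\le\alpha(M,r)\le\max\{8,\ 3\lambda(M,r/3)\}.$$

PROOF. *Upper bound.* Take a partition of unity at scale $r/3$ with constant $\lambda$. Let $V_i$ consist of the nodes whose attributes are within $r/4$ of the support of $\psi_i$. For $u\in V_i$, let $K_i(u)$ be its component in $G[V_i]$. Using orthonormal vectors $e_{i,K}$, put
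$$f(u)=r\sum_{i:\,u\in V_i}\psi_i(w(u))\,e_{i,K_i(u)}.$$

If $D(u,v)\le r/4$ and $\psi_i$ is nonzero at $w(u)$ or $w(v)$, an optimal path lies in $V_i$, so $K_i(u)=K_i(v)$. In this case
$$\|f(u)-f(v)\|_2=r\|\psi(w(u))-\psi(w(v))\|_2\le3\lambda D(u,v).$$
If $D(u,v)>r/4$, the distance is at most $2r\le8D(u,v)$. Finally, each $V_i$ has attribute diameter less than $r$. So if $D(u,v)\ge r$, then $f(u)$ and $f(v)$ are orthogonal and at distance $\sqrt2\,r$.

*Lower bound.* If $M$ has diameter at most $2r$, then $\lambda(M,2r)=0$, so assume otherwise. Let $B(x)=\{z\in M:\|z-x\|<r\}$. No set $B(x)$ equals $M$.

For $x\in M$ and $\omega\in\{\pm1\}^M$, create the node $[x,\omega]=(x,\omega|_{B(x)})$ with attribute $x$. Join $[x,\omega]$ to $[y,\omega]$ for all $x\ne y$ and all $\omega$. Each $\omega$ gives a clique. If two strings differ only at $z$, their cliques share a node over any $x\notin B(z)$. Hence the graph is connected.

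Along a path whose attributes stay in $B(x)$, the bit at $x$ is always remembered and never changes. Thus $D([x,\omega],[x,\omega'])\ge r$ whenever $\omega_x\ne\omega'_x$.

Let $f$ be an $r$-vectorization with loss $\alpha$. Expand
$$f([x,\omega])=\sum_{S\subseteq M}\hat f_x(S)\prod_{z\in S}\omega_z,$$
and put $\Psi(x)=(\|\hat f_x(S)\|_2)_{S\ne\emptyset}$. For independent uniform $\omega,\omega'$, Parseval's identity gives
$$2\|\Psi(x)\|_2^2=\mathbb E\|f([x,\omega])-f([x,\omega'])\|_2^2\ge r^2/2,$$
$$\|\Psi(x)-\Psi(y)\|_2^2\le\mathbb E\|f([x,\omega])-f([y,\omega])\|_2^2\le\alpha^2\|x-y\|^2.$$
Consequently $\psi=\Psi/\|\Psi\|_2$ is $(2\alpha/r)$-Lipschitz. Moreover, $\hat f_x(S)=0$ unless $S\subseteq B(x)$. So the support of $\psi_S$ lies in $B(z)$ for any $z\in S$ and has diameter at most $2r$. This proves $\lambda(M,2r)\le4\alpha$. □

Let $\alpha(X)$ and $\lambda(X)$ be the suprema over all finite $M\subseteq X$. By scaling, they do not depend on the radius.

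THEOREM 5.3. *For every $d$-dimensional normed space $X$,*
$$\sqrt d/8\le\lambda(X)/4\le\alpha(X)\le16\lambda(X).$$
*Moreover, $\alpha(\ell_p^d)=\Theta(d^{\max\{1/p,1/2\}})$ for $1\le p\le\infty$, with absolute constants.*

PROOF. By Theorem 5.2, the first statement follows once we show $\lambda(X)\ge\sqrt d/2$. We use a discrete form of the Cramér–Rao argument.

The theorem of John [1948] provides a Euclidean norm $|\cdot|\le\|\cdot\|$, finitely many vectors $u_j$ with $|u_j|=\|u_j\|=1$, and weights $a_j>0$ such that
$$\sum_ja_j=d,\qquad\sum_ja_j\langle y,u_j\rangle^2=|y|^2\quad\text{for all }y.$$
Fix $\lambda>\lambda(X)$, $\varepsilon>0$ and an integer $m\ge1$. Let $M$ consist of the points $\varepsilon\sum_jk_ju_j$ with integers $0\le k_j\le m$. Take a $\lambda$-Lipschitz partition of unity on $M$ at scale $1$. Choose $c_i$ in the support of $\psi_i$, and put $\beta(x)=\sum_i\psi_i(x)^2c_i$. Then $|\beta(x)-x|\le1$.

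Choose $x$ by taking the $k_j$ independently and uniformly from $\{0,\dots,m-1\}$. Telescoping in $k_j$ gives
$$\mathbb E\langle\beta(x+\varepsilon u_j)-\beta(x),u_j\rangle\ge\varepsilon-2/m.$$
Write $\theta_i=\psi_i(x+\varepsilon u_j)-\psi_i(x)$, so that $\|\theta\|_2\le\lambda\varepsilon$. Since $\sum_i\psi_i^2=1$, the inner product above equals $\sum_i(2\psi_i(x)\theta_i+\theta_i^2)\langle c_i-x,u_j\rangle$. This is at most
$$2\lambda\varepsilon\Bigl(\sum_i\psi_i(x)^2\langle c_i-x,u_j\rangle^2\Bigr)^{1/2}+\lambda^2\varepsilon^2(1+\varepsilon).$$
Multiply by $a_j$, sum over $j$, and apply the Cauchy–Schwarz inequality to obtain
$$d(\varepsilon-2/m)\le2\lambda\varepsilon\sqrt d+d\lambda^2\varepsilon^2(1+\varepsilon).$$
Letting $m\to\infty$ and then $\varepsilon\to0$ gives $\lambda\ge\sqrt d/2$.

For $\ell_p^d$, the lower bound follows from this estimate and Theorem 3.3. For the upper bound, let $c(t)=\cos(\pi t/2)$ on $[-1,1]$ and $c(t)=0$ elsewhere. Put $\psi_z(x)=\prod_ic(x_i-z_i)$ for $z\in\mathbb Z^d$.

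In one dimension, $\psi$ is a curve of unit vectors with speed $\pi/2$. In $d$ dimensions, $\langle\psi(x),\psi(y)\rangle$ is the product of the one-dimensional inner products $\kappa_i\in[0,1]$, and $1-\prod_i\kappa_i\le\sum_i(1-\kappa_i)$. Hence
$$\|\psi(x)-\psi(y)\|_2\le\tfrac\pi2\|x-y\|_2\le\tfrac\pi2\,d^{\max\{0,1/2-1/p\}}\|x-y\|_p.$$
The supports have $\ell_p$-diameter at most $2d^{1/p}$, so $\lambda(\ell_p^d)\le\pi d^{\max\{1/p,1/2\}}$. □

## 6. A FIXED NUMBER OF ATTRIBUTES

By Theorem 5.3, a single radius causes only constant loss in fixed dimension. It remains to see whether the losses accumulate across radii.

For target $\ell_1$ and $d=1$ they do not. Cheeger and Kleiner [2013, Theorems 1.11 and 1.16] consider a metric space with a $1$-Lipschitz map to $\mathbb R$ such that, for every interval $I$, any chain with steps at most $|I|$ inside the preimage of $I$ has diameter at most $C|I|$. They embed such a space into $L_1$ with distortion depending only on $C$. By (D1) and (D2), this applies to $D$ with $C=3$. We show that the situation changes at $d=2$.

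THEOREM 6.1. *Fix a norm on $\mathbb R^d$, where $d\ge2$. The supremum of $c_1(G)$ over informative graphs with at most $n$ nodes and attributes in this space is $\Theta(\sqrt{\log n})$.*

All norms on $\mathbb R^d$ are equivalent. So the upper bound follows from Theorem 4.3 with $p=2$, and it suffices to prove the lower bound in the Euclidean plane. Our instance consists of copies of a grid that are glued together outside small patches. We show that a cut can distinguish two copies of a patch only by failing to be monotone along lines. Bounding such failures across scales is an idea of Cheeger et al. [2011] and Lee and Sidiropoulos [2011].

### 6.1 Cuts on One Patch

We consider $\{0,1\}$-valued functions that are constant on the cells of a square grid. For such a function $f$ on a square $Q$, let $\operatorname{per}(f;Q)$ be the length of the boundary between its two values inside $Q$. We write $|\cdot|$ for Lebesgue measure. Translating first horizontally and then vertically shows that
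$$\int_{x,\,x+h\in Q}|f(x+h)-f(x)|\,dx\le\|h\|_1\operatorname{per}(f;Q). \tag{2}$$

Let $P=[-\frac12,\frac12]^2$, $Q=[-\frac{11}2,\frac{11}2]^2$ and $A=\{h:1<\|h\|_\infty\le5\}$. For $x\in P$ and $h\in A$, both $x+h$ and $x-h$ lie in $Q\setminus P$. Let $\nu(f)$ be the measure of the set of pairs $(x,h)\in P\times A$ with $f(x-h)=f(x+h)\ne f(x)$.

LEMMA 6.2. *If $f$ and $f'$ agree on $Q\setminus P$ and $0<\eta\le1/4$, then*
$$|\{x\in P:f(x)\ne f'(x)\}|\le10^5\eta\operatorname{per}(f;Q)+(\nu(f)+\nu(f'))/\eta.$$

PROOF. For $x\in P$, let $q(x)=|\{h\in A:f(x+h)=f(x-h)\}|$. If $f(x)\ne f'(x)$, each $h$ counted by $q(x)$ contributes to $\nu(f)$ or to $\nu(f')$. So the points of disagreement with $q(x)>\eta$ have measure at most $(\nu(f)+\nu(f'))/\eta$. It remains to bound the measure of $Z=\{x\in P:q(x)\le\eta\}$, which we may assume is nonempty.

For $\|s\|_\infty\le5$ define functions on $P$ by $f_s(y)=f(s+y)$ and $g_s(y)=1-f(s-y)$. Let $\mathcal R=\{s:2\le\|s\|_\infty\le4\}$. Substituting $h=s+y-x$ gives
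$$\|f_s-g_{2x-s}\|_{L_1(P)}\le\eta\qquad(x\in Z,\ s\in\mathcal R). \tag{3}$$

Put $s_0=(3,0)$ and $\mu=\int_Pf_{s_0}$. We claim that $\|f_s-f_{s_0}\|_{L_1(P)}\ge3/32$ for some $s\in\mathcal R$. If $1/4\le\mu\le3/4$, this follows from
$$\tfrac38\le2\mu(1-\mu)=\int_P\int_P|f_{s_0}(y')-f_{s_0}(y)|\,dy'\,dy\le\int_{[-1,1]^2}\|f_{s_0+t}-f_{s_0}\|_{L_1(P)}\,dt.$$
Otherwise take $x\in Z$ and $s=2x-s_0\in\mathcal R$. By (3), $\int_Pf_s$ is within $\eta$ of $1-\mu$, so it differs from $\mu$ by at least $1/4$. This proves the claim. Since $\|s-s_0\|_1\le11$, inequality (2) also gives $\operatorname{per}(f;Q)\ge1/120$.

The set $\mathcal R$ is connected, and $s\mapsto f_s$ is continuous in $L_1(P)$. So for each integer $0\le i\le1/(32\eta)$ there is $s_i\in\mathcal R$ with $\|f_{s_i}-f_{s_0}\|_{L_1(P)}=3i\eta$. By (3), for $t\in2Z-s_i$ the number $\|g_t-f_{s_0}\|_{L_1(P)}$ is within $\eta$ of $3i\eta$.

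The sets $2Z-s_i$ are therefore pairwise disjoint. There are at least $1/(32\eta)$ of them, each has measure $4|Z|$, and all lie in $[-5,5]^2$. Hence $|Z|\le800\eta\le10^5\eta\operatorname{per}(f;Q)$. □

### 6.2 Lower Bound for Two Attributes

PROOF OF THEOREM 6.1. Fix $m\ge1$. Put $N=12^m$ and $a_j=12^{j-1}$, and divide $\Omega=[0,N]^2$ into unit pixels. We construct $G$ as follows.

(1) For $1\le j\le m$, tile $\Omega$ by squares of side $12a_j$. Divide each into $12\times12$ subsquares, numbered $0,\dots,11$ in each direction. Subsquare $(5,5)$ is a *patch of level $j$*, and the $11\times11$ block centered on it is its *frame*.

(2) For a pixel $x$ and $\omega\in\{0,1\}^m$, create a node $[x,\omega]$. It records $x$ and those bits $\omega_j$ for which $x$ lies in a patch of level $j$. Its attribute is the center of $x$.

(3) Join $[x,\omega]$ to $[y,\omega]$ whenever $x$ and $y$ share a side.

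There is only one node over the corner pixel at the origin, so $G$ is connected. It has at most $288^m$ nodes, and adjacent nodes have reaching distance $1$.

Let $\omega^j$ be $\omega$ with bit $j$ flipped. If $x$ lies in a patch of level $j$, every path from $[x,\omega]$ to $[x,\omega^j]$ must leave that patch. In a patch of side $a$, the distances from its pixels to the nearest outside pixel sum to $a^2+(a-2)^2+\cdots\ge a^3/6$. There are $N^2/(144a_j^2)$ patches of level $j$. Thus, for every $\omega$,
$$\sum_{j=1}^m\frac1{a_j}\sum_xD([x,\omega],[x,\omega^j])\ge\frac{mN^2}{864}. \tag{4}$$

Now fix a cut $S\subseteq V$. Let $f_\omega:\Omega\to\{0,1\}$ indicate the pixels $x$ with $[x,\omega]\in S$. We show that, for uniform $\omega$,
$$\sum_{j=1}^m\frac1{a_j}\,\mathbb E\,|\{f_\omega\ne f_{\omega^j}\}|\le33000\sqrt m\ \mathbb E\operatorname{per}(f_\omega;\Omega). \tag{5}$$

For a pixel function $f$, define
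$$\nu_j(f)=\int_A|\{x:x\pm a_jh\in\Omega,\ f(x-a_jh)=f(x+a_jh)\ne f(x)\}|\,dh.$$
The functions $f_\omega$ and $f_{\omega^j}$ agree outside the patches of level $j$, and the frames of these patches are disjoint. Applying Lemma 6.2, rescaled by $a_j$, to each frame gives
$$\frac{|\{f_\omega\ne f_{\omega^j}\}|}{a_j}\le10^5\eta\operatorname{per}(f_\omega;\Omega)+\frac{\nu_j(f_\omega)+\nu_j(f_{\omega^j})}{\eta\,a_j}. \tag{6}$$

Let $I(h)$ be the left side of (2) with $Q=\Omega$. The expression
$$|f(x+h)-f(x)|+|f(x)-f(x-h)|-|f(x+h)-f(x-h)|$$
equals $2$ if $f(x-h)=f(x+h)\ne f(x)$, and $0$ otherwise. The points $x$ of the first kind thus have measure at most $I(h)-I(2h)/2$. The triangle inequality and the convexity of $\Omega$ give $I(12h)\le6I(2h)$. Therefore
$$\frac{\nu_j(f)}{a_j}\le\int_A\left(\frac{I(a_jh)}{a_j}-\frac{I(a_{j+1}h)}{a_{j+1}}\right)dh.$$
The right side telescopes. Since $|A|=96$ and $\|h\|_1\le10$ on $A$, inequality (2) yields $\sum_j\nu_j(f)/a_j\le960\operatorname{per}(f;\Omega)$. Summing (6) over $j$, averaging over $\omega$, and taking $\eta=1/(4\sqrt m)$ proves (5).

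The perimeter of $f_\omega$ counts the edges $[x,\omega][y,\omega]$ that cross $S$. So (5) is a linear inequality for cut metrics on $V$, and it holds for every $\ell_1$ metric. Apply it to a vectorization with distortion $c$. Each $\omega$ has at most $2N^2$ edges, so (4) gives
$$mN^2/864\le33000\sqrt m\cdot2N^2c.$$
Hence $c=\Omega(\sqrt m)$, and we may take $m=\lfloor\log_{288}n\rfloor$. □

Table I collects the results.

**Table I. Worst-Case Cost of Vectorization**

| Attributes | Requirement and target | Cost |
|---|---|---|
| $\ell_p$, fixed $p\in[1,2]$, any dimension | All radii, $\ell_1$ or $\ell_2$ | $\Theta((\log n)^{1/p})$ |
| Fixed norm, fixed $d\ge2$ | All radii, $\ell_1$ or $\ell_2$ | $\Theta(\sqrt{\log n})$ |
| $d=1$ | All radii, $\ell_1$ | $O(1)$ [Cheeger and Kleiner 2013] |
| Finite-dimensional $X$, any $n$ | One radius, $\ell_2$ | $\Theta(\lambda(X))$ |
| $\ell_p^d$, $1\le p\le\infty$, any $n$ | One radius, $\ell_2$ | $\Theta(d^{\max\{1/p,1/2\}})$ |

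## 7. CONCLUSION

We asked whether relationship data can be absorbed into attribute vectors while preserving the reaching distance. For $\ell_p$ attributes with fixed $p\in[1,2]$, the worst-case distortion is $\Theta((\log n)^{1/p})$. Thus Manhattan attributes offer no advantage over an arbitrary metric, although Euclidean attributes do. For a single radius and a Euclidean target, the cost is governed by partitions of unity on the attribute space.

Several directions remain. First, our bounds for all radii are tight when $d$ is fixed or unrestricted, but they do not determine the joint dependence on $d$ and $n$ for $p<2$. Second, our upper bound for all radii does not cover $p>2$ in unrestricted dimension. Finally, Theorem 5.2 relies on Parseval's identity, and we do not know the corresponding characterization for target $\ell_1$.
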